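# SUPERLINEAR CONVERGENCE OF IMPLICIT FILTERING FROM ONE DESCENT INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the global and local q-superlinear convergence theorems of Choi and Kelley for implicit filtering with the BFGS update. The objective is a smooth, strongly convex function plus noise, and the errors in its values and gradients decay rapidly at the minimizer. The global theorem also needs a small noise level and finitely many line search failures. We show that the Byrd–Nocedal measure of the model Hessian, plus a multiple of a power of the objective gap, is nonincreasing along the iteration. Superlinear convergence follows directly, with no preliminary linear convergence theorem. Two examples show that the admissible noise level must depend on the initial model Hessian, and that the gradient error bound must be assumed separately when the noise decays slowly.

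**Key words.** BFGS method, implicit filtering, Lyapunov function, noisy optimization, superlinear convergence

**AMS subject classifications.** 65K05, 90C30, 90C53

## 1. Introduction.

In this paper we reprove the main result of Choi and Kelley [3, Theorem 3.7]. It concerns the BFGS method applied to a strongly convex function with Lipschitz continuous Hessian, whose values and gradients are corrupted by noise. If the errors are small enough and decay fast enough at the minimizer, and the line search fails only finitely often, then the iterates converge q-superlinearly. The local result [3, Theorem 3.5] follows from the same argument.

The proofs in [3] adapt two separate theories. The local proof compares the noisy update with an exact one and uses the bounded deterioration estimates of [1] and [6]. The global proof refers to that of Byrd and Nocedal [2], which uses the function $\psi(H)=\operatorname{tr}H-\ln\det H-N$ twice. The first use shows that a fixed fraction of the steps are good, and this gives r-linear convergence. The errors in the secant pairs are then summable, and a second use of $\psi$ gives the superlinear rate. The recent noise-free analyses of Rodomanov [11] and of Jin, Jiang, and Mokhtari [7] also establish linear convergence first. They give explicit rates, which we do not attempt.

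We replace these stages by one inequality. In suitable coordinates, and for suitable $K,q>0$, the function
$$V(x,H)=\psi(H)+K\,(f(x)-f(x^*))^q$$
falls by at least $\omega/2$ at each step, where $\omega\ge0$ measures the error of $H$ along the search direction. A large $\omega$ pays for the error in the secant pair, and otherwise the decrease in $f$ pays for it. There is no count of good steps, no bounded deterioration estimate, and no comparison with an exact update.

The inequality also keeps $H$ bounded, so the steps are long compared with the noise. This is needed because noise can dominate a gradient difference over a short step (see [12]). In particular we obtain the curvature condition $y^Ts>0$, which is asserted in [3, (3.16)].

The function $\psi$ and its update formula come from [2], and we arrange that formula as in [11, Lemma 2.1]. Sums of a matrix error and a power of the objective gap have been used for other variants of BFGS. Kovalev, Gower, Richtárik, and Rogozin [8] use one locally for a randomized method. Kumada, Marumo, and Takeda [9, § 6.3] use one globally for a method with a gradient descent safeguard, which contracts the gap by a fixed factor at every step. Both methods update with Hessian-vector products. Our contribution is the two-case argument in Lemma 3.2, which makes such a sum decrease for the ordinary secant update, far from the solution and with noise.

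In § 2 we describe the iteration and the hypotheses, and § 3 contains the whole proof. The examples in § 4 explain our reading of the hypotheses and are not used in the proof.

## 2. Implicit Filtering.

The objective is $f=f_s+\phi$ on $R^N$, where $f_s$ is smooth and $\phi$ is the noise. The norm $\|\cdot\|$ is Euclidean. Implicit filtering approximates $\nabla f_s(x)$ by the central difference $g$ at a scale $h>0$, with components
$$\frac{f(x+he_i)-f(x-he_i)}{2h}.$$

### 2.1. The Quasi-Newton Iteration.

Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$, and an integer $amax\ge0$. The restriction on $\alpha$ is the usual one; without it even the Newton step for a quadratic is rejected.

Given $x$, $g$, and a symmetric positive definite (spd) matrix $H$, let $d=-H^{-1}g$. The line search returns the first $\lambda$ among $1,\beta,\dots,\beta^{amax}$ for which
$$f(x+\lambda d)-f(x)<\alpha\lambda g^Td. \tag{2.1}$$
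One then sets $s=\lambda d$, $x_+=x+s$, $y=g_+-g$, and
$$H_+=H+\frac{yy^T}{y^Ts}-\frac{(Hs)(Hs)^T}{s^THs}. \tag{2.2}$$

If no trial passes, the line search fails. Then $x$ is kept, the scale is changed, and $H$ is either kept or reset to a fixed spd matrix $\bar H$. The scale may also be changed between steps, since we use only an error bound for $g$. We leave aside the trivial case in which an iterate equals the minimizer.

### 2.2. The Model Problem.

**Assumption 2.1.** *The set $D=\{x\mid f(x)\le f(x_0)\}$ lies in a convex neighborhood $\Omega$ of a critical point $x^*$ of $f_s$. On $\Omega$ the Hessian $\nabla^2f_s$ is Lipschitz continuous with constant $\gamma$, and $mI\preceq\nabla^2f_s\preceq MI$ with $m>0$.*

For $p,\epsilon>0$ let
$$\xi(x)=\min\left(\epsilon\|x-x^*\|,\ \|x-x^*\|^{1+p}\right).$$
The errors are required to satisfy
$$|\phi(x)|\le C_0\,\xi(x)^2\quad\text{on }\Omega, \tag{2.3}$$
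$$\|g-\nabla f_s(x)\|\le C_0\,\xi(x)\quad\text{at the iterates}. \tag{2.4}$$

These are the estimates (2.15) and (2.18) on which the global analysis in [3] rests. Under the hypotheses of [3] one can take $\Omega$ to be the convex hull of $D$. It is a neighborhood of $x^*$ because $f$ is continuous at $x^*$ and, for small $\epsilon$, $f(x^*)<f(x_0)$.

In [3], (2.4) is obtained from the rule
$$C_1^{-1}\xi(x)\le h\le C_1\,\xi(x)^{1/2}, \tag{2.5}$$
with the smoothness and noise bounds understood to extend over the stencil. This step needs a qualification. We have $\xi(x\pm he_i)\le2^{1+p}(\xi(x)+h^{1+p})$, so the gradient error is
$$O(h^2+\xi^2/h+h^{1+2p})=O(\xi+\xi^{p+1/2}).$$
Since $D$ is bounded, (2.4) follows if $p\ge1/2$. It follows for every $p>0$ if also $h=O(\|x-x^*\|)$, because the last term is then absent.

For $p<1/2$, use $\xi\le\epsilon^\theta\|x-x^*\|^{1+(1-\theta)p}$ with small $\theta>0$. This gives (2.3) and (2.4), with a smaller $p$ and a positive power of $\epsilon$ in place of $\epsilon$, provided that
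$$(1+p)(1+2p)>2. \tag{2.6}$$
Our results therefore cover all scales allowed by (2.5) when (2.6) holds. When (2.6) fails, (2.3) and (2.5) alone do not imply superlinear convergence (§ 4.2).

## 3. Convergence of the Quasi-Newton Iteration.

Let $A=\nabla^2f_s(x^*)$. The substitutions
$$x\to A^{1/2}(x-x^*),\qquad g\to A^{-1/2}g,\qquad H\to A^{-1/2}HA^{-1/2}$$
preserve the iteration and change only the constants in Assumption 2.1, (2.3), and (2.4). We may therefore take
$$x^*=0,\qquad f_s(0)=0,\qquad \nabla^2f_s(0)=I.$$

A *constant* is a positive number that depends only on $m,M,\gamma,C_0,p$, the line search parameters, and an upper bound for $\|x_0\|$. In particular it does not depend on $\epsilon$ or $H$. We write $c$ and $C$ for constants that may change from line to line.

### 3.1. The Descent Inequality.

Let Assumption 2.1, (2.3), and (2.4) hold. We take $\epsilon$ below a small constant, so that Taylor's theorem and $\xi(x)\le\epsilon\|x\|$ give
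$$c\|x\|^2\le f(x)\le C\|x\|^2,\qquad c\|x\|\le\|g\|\le C\|x\|. \tag{3.1}$$
Thus $f$ and $\|x\|$ are bounded by a constant on $D$. Let $q=\min(1,p/2)$. The minimum of two positive numbers is at most their geometric mean, so
$$\xi(x)\le C\sqrt\epsilon\,\|x\|^{1+q}\quad\text{on }D. \tag{3.2}$$

The function $\ell(t)=t-1-\ln t$ is nonnegative, vanishes only at $t=1$, and tends to infinity as $t\to0$. It also satisfies $t\le2(1+\ell(t))$. For spd $H$ let
$$\psi(H)=\operatorname{tr}H-\ln\det H-N,$$
which is the sum of $\ell$ over the eigenvalues of $H$. A bound on $\psi(H)$ therefore bounds both $H$ and $H^{-1}$. For the direction $d=-H^{-1}g$ define
$$\mu=\frac{d^THd}{\|d\|^2},\qquad \rho=\frac{\|Hd\|^2}{d^THd},\qquad \omega=\rho-1-\ln\mu .$$
The Cauchy–Schwarz inequality gives $\mu\le\rho$, and hence
$$\omega\ge\max(\ell(\mu),\ell(\rho))\ge0. \tag{3.3}$$
Since $-g^Td=\|g\|^2/\rho$ and $\lambda\ge\beta^{amax}$, (2.1) and (3.1) show that a successful line search gives
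$$f(x_+)\le(1-c/\rho)f(x). \tag{3.4}$$

**Lemma 3.1.** *If $H$ is spd and $y^Ts>0$, then $H_+$ is spd and*
$$\psi(H_+)\le\psi(H)-\omega+\frac{\|y-s\|^2}{y^Ts}.$$

*Proof.* Complete $s$ to a basis with vectors orthogonal to $Hs$. In this basis the quadratic form $H$ has the matrix $\operatorname{diag}(s^THs,B)$ with $B$ spd. By (2.2), the form $H_+$ has leading entry $y^Ts$ and Schur complement $B$. Hence $H_+$ is spd and $\det H_+/\det H=y^Ts/s^THs$. Taking the trace in (2.2) and using $\ln t\le t-1$, we get
$$\psi(H_+)-\psi(H)+\omega=\frac{\|y\|^2}{y^Ts}-1+\ln\frac{\|s\|^2}{y^Ts}\le\frac{\|y\|^2+\|s\|^2}{y^Ts}-2=\frac{\|y-s\|^2}{y^Ts}.\qquad\square$$

**Lemma 3.2.** *There are constants $K$ and $c_0$ such that $V(x,H)=\psi(H)+Kf(x)^q$ has the following property. If $x\in D$, $H$ is spd, $\sqrt\epsilon\,\|H\|\le c_0$, and the line search succeeds, then $y^Ts>0$ and*
$$V(x_+,H_+)\le V(x,H)-\omega/2. \tag{3.5}$$

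*Proof.* Since $f(x_+)<f(x)$ and $\lambda\ge\beta^{amax}$, (3.1) gives $\|x_+\|\le C\|x\|$ and $\|s\|\ge c\|x\|/\|H\|$. The matrix $G=\int_0^1\nabla^2f_s(x+ts)\,dt$ satisfies $G\succeq mI$ and $\|G-I\|\le C\|x\|$. By (2.4) and (3.2),
$$\|y-Gs\|\le C\sqrt\epsilon\,\|x\|^{1+q}\le Cc_0\|x\|^q\|s\|.$$
Fix $c_0$ so that the right side is at most $m\|s\|/2$ on $D$. Then $y^Ts\ge m\|s\|^2/2$ and $\|y-s\|\le C\|x\|^q\|s\|$, so
$$E:=\frac{\|y-s\|^2}{y^Ts}\le Cf(x)^q.$$

If $E\le\omega/2$, then (3.5) follows from Lemma 3.1 for any $K>0$.

Otherwise $\omega<2E\le C$. Then $\rho\le C$ by (3.3), and (3.4) gives $f(x)^q-f(x_+)^q\ge cf(x)^q$. Hence $E\le K(f(x)^q-f(x_+)^q)$ for a constant $K$, and Lemma 3.1 again gives (3.5). $\square$

The last lemma is the familiar argument of Dennis and Moré [5] for acceptance of the full step.

**Lemma 3.3.** *As $\|x\|+\omega\to0$ we have $\|x+d\|=o(\|x\|)$, uniformly in $H$ and $\epsilon$. When $\|x\|+\omega$ is sufficiently small, $\lambda=1$ satisfies (2.1).*

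*Proof.* By (3.3), $\mu\to1$ and $\rho\to1$. Hence
$$\frac{\|g+d\|^2}{\|d\|^2}=\mu\rho-2\mu+1\to0.$$
By (2.4), $g=x+o(\|x\|)$, and so $d=-x+o(\|x\|)$. By (2.3), $f(z)=\|z\|^2/2+o(\|z\|^2)$ near $0$. Therefore
$$f(x+d)-f(x)-\alpha g^Td=\left(\alpha-\tfrac12+o(1)\right)\|x\|^2<0.\qquad\square$$

### 3.2. Global Theory.

**Theorem 3.4.** *Let $H_0$ be spd. Let Assumption 2.1, (2.3), and (2.4) hold with $p>0$ and with $\epsilon$ sufficiently small in terms of the constants, $H_0$, and the reset matrix $\bar H$ if one is used. If the line search fails only finitely often, then every update has $y^Ts>0$, the sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and $x_k\to x^*$ q-superlinearly.*

*Proof.* By (3.1) there is a number $\bar V$, independent of $\epsilon$, that bounds $V(x,H_0)$ and $V(x,\bar H)$ for all $x\in D$. Require $2(1+\bar V)\sqrt\epsilon\le c_0$. If $V(x_k,H_k)\le\bar V$, then $\|H_k\|\le2(1+\bar V)$, so Lemma 3.2 applies when the line search succeeds. A failure also preserves the bound $\bar V$. By induction, $V(x_k,H_k)\le\bar V$ for all $k$, which gives the first two claims. Moreover, (3.5) holds at every step after the last failure.

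Since $V\ge0$, summing (3.5) gives $\omega_k\to0$. Then $\rho_k\to1$ by (3.3), and $x_k\to0$ by (3.4) and (3.1). By Lemma 3.3, for large $k$ the full step is taken and $\|x_{k+1}\|=\|x_k+d_k\|=o(\|x_k\|)$. $\square$

*Remark.* The cap on the number of backtracks is part of the algorithm in [3], but the argument does not depend on it. Let $amax=\infty$, and suppose that (2.3) and $\nabla^2f_s\preceq MI$ hold on all of $R^N$. A trial value $\lambda\le\mu/M$ has $\|\lambda d\|\le\|g\|/M$, so Taylor's theorem gives
$$f(x+\lambda d)-f(x)\le\tfrac12\lambda g^Td+C\epsilon\|x\|^2.$$
The first such trial value is at least $\lambda_*=\min(1,\beta\mu/M)$. Since $-g^Td\ge c\|x\|^2/\|H\|$, it passes if $\sqrt\epsilon\,\|H\|\le c_0\lambda_*$ with $c_0$ small.

Under this condition the proof of Lemma 3.2 works with $\lambda_*$ in place of $\beta^{amax}$, because $\omega\le C$ implies $\lambda_*\ge c$. The bound $V\le\bar V$ ensures the condition for small $\epsilon$. Theorem 3.4 then holds, and the line search never fails.

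### 3.3. Local Theory.

The local iteration takes $s=-H^{-1}g$ with no line search. The gradient hypothesis below is [3, (2.13)].

**Theorem 3.5.** *Let $\nabla f_s(x^*)=0$ and let $\nabla^2f_s(x^*)$ be positive definite. Near $x^*$, let $\nabla^2f_s$ be Lipschitz continuous and let $\|g-\nabla f_s(x)\|\le C_0\|x-x^*\|^{1+p}$ with $p>0$. There is $\delta>0$ such that, if $H_0$ is symmetric, $\|x_0-x^*\|<\delta$, and $\|H_0-\nabla^2f_s(x^*)\|<\delta$, then the full-step iteration is well defined and converges q-superlinearly to $x^*$.*

*Proof.* Given the gradients, this iteration does not use function values, so we are free to choose $f$. Let $f=f_s$ on a small closed ball $\Omega$ about $0$, and let $f=1+\max_\Omega f_s$ elsewhere. Then Assumption 2.1 and (2.3) hold. Take $\alpha=1/4$ and $amax=0$. On $D$ we have $\|x\|\le C\delta$, so (2.4) holds there with $\epsilon=(C\delta)^p$.

As $\delta\to0$, both $\epsilon$ and $V_0=V(x_0,H_0)$ tend to $0$. Hence $\|x\|$, $\|H-I\|$, and $\omega$ tend to $0$ uniformly over pairs with $x\in D$ and $V(x,H)\le V_0$. For small $\delta$, the full step from such a pair satisfies (2.1) by Lemma 3.3, and then (3.5) by Lemma 3.2. By induction (3.5) holds at every step, and the second paragraph of the proof of Theorem 3.4 applies. $\square$

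## 4. Two Examples.

In both examples $f_s(x)=\|x\|^2/2$, for which central differences are exact.

### 4.1. Dependence on the Initial Model Hessian.

The statement in [3] does not say on what the threshold for $\epsilon$ depends. It cannot be independent of $H_0$. To show this we prescribe a self-similar orbit and then fit the objective to it, as in the nonconvex examples of [4] and [10].

**Proposition 4.1.** *Let $N=2$, $x_0=e_1$, $p>0$, $0<\epsilon\le1/10$, and $h=2\epsilon$. There are $\phi$ and an spd $H_0$ such that (2.3)–(2.5) hold with $\Omega=R^2$ and $C_0=C_1=1$, every full step is accepted, every update has $y^Ts>0$, and $x_k\not\to0$.*

*Proof.* For a full step write
$$u=e_1^Tg,\qquad a=-g^Ts,\qquad \sigma=e_2^Ts,\qquad \eta=\det(H^{-1})/\sigma^2.$$
If $\sigma\ne0$, we may specify $y$ by $e_1^Ty=\nu$ and $y^Ts=ta$, with $t>0$. Let $z=(-e_2^Ty,\nu)^T$. Then
$$H_+^{-1}=\frac{ss^T+t^{-1}\eta\sigma^2zz^T}{ta},$$
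since this is the only symmetric matrix that maps $y$ to $s$ and has determinant $\det(H^{-1})/t$. From $s^Tg_+=(t-1)a$ and $z^Tg_+=z^Tg=-a(ut+\nu)/\sigma$ we obtain
$$\frac{a_+}{a}=\frac{(1-t)^2}{t}+\frac{\eta(ut+\nu)^2}{t^2},\qquad
\frac{\sigma_+}{\sigma}=\frac{1-t}{t}+\frac{\eta\nu(ut+\nu)}{t^2},\qquad
\eta_+=\frac{\eta\sigma^2}{t\sigma_+^2}.$$

For $\zeta>0$ start with
$$g_0=e_1,\qquad H_0^{-1}=\begin{pmatrix}\zeta^2&-\zeta\\-\zeta&2\end{pmatrix},$$
so that $a=\zeta^2$, $\sigma=\zeta$, and $\eta=1$. Repeat the following cycle of three steps. The sign of $\nu$ alternates between cycles, so that $u\in\{1,1+\sqrt{7\kappa}\}$. The last three columns give leading terms as $\kappa\to0$.

| $t$ | $\nu$ | $a_+/a$ | $\sigma_+/\sigma$ | $\eta_+$ |
|---|---|---|---|---|
| $\kappa$ | $\pm\sqrt{7\kappa}$ | $8/\kappa$ | $8/\kappa$ | $\kappa/64$ |
| $4/\kappa$ | $0$ | $4/\kappa$ | $-1$ | $\kappa^2/256$ |
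| the root $t>1$ of $(t-1)^2=\eta t$ | $0$ | $\kappa^2/128$ | $-\kappa/16$ | exactly $1$ |

Fix a small $\kappa$ with $\sqrt{7\kappa}\le\epsilon/16$. The ratios have period six and do not depend on $\zeta$. Each cycle multiplies $a$ by nearly $1/4$ and $\sigma$ by nearly $1/2$. Hence, as $\zeta\to0$, the sums of $a_k$, $|\sigma_k|$, and $a_k/|\sigma_k|$ are all $O(\zeta)$.

At each step the slope $e_2^Tg/u$ changes by $-z^Tg/(uu_+)=O(a/|\sigma|)$, so $e_2^Tg_k=O(\zeta)$. Since $e_1^Ts=-(a+\sigma e_2^Tg)/u$, we get $\sum\|s_k\|=O(\zeta)$. Thus $x_k=e_1+O(\zeta)$ for all $k$, and $\|g_k-x_k\|\le\epsilon/8$ for small $\zeta$.

The iterates are distinct. Indeed, $\sigma_{3j}>0$ and $\sigma_{3j+1}+\sigma_{3j+2}=\kappa\sigma_{3j+1}/4>0$, while the table gives $\sigma_{3j+2}+\sigma_{3j+3}+\sigma_{3j+4}<0$. So the second coordinates of $x_0,x_1,x_3,x_4,\dots$ increase strictly, and those of $x_2,x_5,\dots$ decrease strictly to the same limit.

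For small $\zeta$ the stencil points are therefore distinct from each other and from the iterates. Define
$$\phi(x_k)=\tfrac12-\sum_{j<k}a_j-f_s(x_k),\qquad \phi(x_k+he_i)=2h\,e_i^T(g_k-x_k),$$
and $\phi=0$ elsewhere. The central differences are the $g_k$. Also $f(x_{k+1})-f(x_k)=-a_k$, so (2.1) holds with $\lambda=1$. For small $\zeta$ we have $|\phi|\le\epsilon^2/2$, and $\phi$ vanishes unless $\|x\|\ge1-O(\zeta)$. Together with $\xi(x_k)=\epsilon+O(\zeta)$, this gives (2.3)–(2.5). $\square$

### 4.2. Slowly Decaying Noise.

Suppose that (2.6) fails, so that in particular $p<1/2$. Let $N=1$, $0<\epsilon<1$, and $x_0=H_0=1$. For small $\zeta>0$ put $g_0=1-\zeta$ and
$$x_k=2^{1-k}\zeta,\qquad g_k=3^{1-k}\,\frac{\zeta(1-\zeta)}{2-\zeta}\qquad(k\ge1).$$
Then $s_0=-g_0$ and $s_{k+1}/s_k=g_{k+1}/(g_k-g_{k+1})$. These are therefore full BFGS steps, and each has $y_ks_k>0$.

Take $h_k=\xi(x_k)^{1/2}$, which obeys (2.5). Set $\phi(x_k-h_k)=2h_k(x_k-g_k)$, and $\phi=0$ elsewhere. For $k\ge1$ the points $x_k-h_k$ are distinct and negative, and $0<x_k-g_k\le x_k\le h_k^{1+2p}\le h_k/2$. Hence
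$$|\phi(x_k-h_k)|\le2h_k^{2+2p}\le16\,\xi(x_k-h_k)^2.$$
At $x_0-h_0=1-\sqrt\epsilon$ the noise is $O(\zeta)$, so (2.3) holds with $C_0=16$.

The central differences are the $g_k$, and every full step satisfies (2.1) because $0<g_k<x_k$ and $\alpha<1/2$. Yet $x_{k+1}/x_k=1/2$ for all $k\ge1$. Multiplying all $x_k$ and $g_k$ by a small factor gives the same example for the local iteration. For these $p$, the scale rule (2.5) cannot replace the gradient bound (2.4).
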